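# The Logit Gap Is Not the Whole Cost: Adversarial Margins of Random ReLU Networks in Matrix Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network assigns to each input a matrix whose rows sum to the logits. Leblanc, Rasolomanana and Armenta deduced that this matrix moves at least as much as the logits, and based a detector of adversarial examples on that fact. We ask how far the matrix must move for the prediction to change, when the attacker knows the network and may choose any image. We answer this for ReLU networks with Gaussian weights, fixed depth, width $n$ and $d$ inputs, given enough classes. Three suffice for an image whose pixels stay away from black and white. For $\sqrt d\ll n\ll d^{3/2}$, the answer is asymptotically the gap between the two largest logits. For $n\gg d^{3/2}$, it is comparable to the geometric mean of that gap and the norm of the matrix, which is larger by a factor of order $d^{1/4}$. The transition is a jump, and we compute its position. The main tool is a square-root law: above a microscopic scale, every image at angle $\theta$ from the given one changes the matrix by a fraction at least of order $\sqrt\theta$.

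## 1 Introduction

In the quiver approach to neural networks, an input $x$ induces a quiver representation, which contracts to a matrix $\mathrm M(x)$ with one row per class and one column per pixel. Theorem 4.5 of Leblanc et al. (2024) states that the distance between two such matrices dominates the distance between their logits. This is the motivation they give for looking for adversarial examples in matrix space.

The inequality does not say whether anything is gained. An attacker might change the class while moving the matrix no more than the logits. The attacker might also switch many neurons and arrange for their contributions to the matrix to cancel. Testing particular attacks cannot exclude either possibility.

We therefore study the *matrix margin*, the distance from $\mathrm M(x)$ to the set of matrices induced by images of another class. We work with random ReLU networks, the usual model for theorems on the existence of adversarial examples. Our contributions are the following.

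1. We prove a square-root lower bound on the displacement of the matrix, simultaneously for all perturbations above a microscopic angle. It has no logarithmic loss and needs no upper bound on the width.
2. We determine the order of the matrix margin for widths $n\gg d^{3/2}$. It exceeds the bound of Leblanc et al. by a factor of order $d^{1/4}$.
3. We show that their bound is asymptotically exact, constant included, for $\sqrt d\ll n\ll d^{3/2}$.
4. We show that at widths of order $d^{3/2}$ the margin jumps from one order of magnitude to the other, at an explicit value of the logit gap.

## 2 Previous Work

The induced representation is due to Armenta & Jodoin (2021), and its contraction to Armenta et al. (2022). For ReLU networks without biases, the matrix is the per-class gradient multiplied by the input. Armenta (2026) develops this identification, splits a displacement of the matrix into parts visible and invisible to the logits, and measures them for standard attacks.

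Related questions occur in the attribution literature. Ghorbani et al. (2019) and Dombrowski et al. (2019) change an explanation while preserving the prediction. Zhang et al. (2020) experimentally do the reverse. Boopathy et al. (2020) bound the $\ell_1$ change of a two-class explanation from below by the classification margin. Their bound and that of Leblanc et al. are the closest results we know. Both come from the row sums, and both have the order of the logit gap.

Adversarial examples in random networks were constructed by Daniely & Schacham (2020), Bubeck et al. (2021), Bartlett et al. (2021) and Montanari & Wu (2022). The first three bound the variation of the gradient from above, and we use the layerwise decomposition familiar from that work. Uniform upper bounds on gradients are studied by Dirksen et al. (2025). Our problem also requires a uniform lower bound on the variation.

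We borrow three further ideas. The scale $d/n$ is that of the cells of a random hyperplane tessellation (see Lybrand et al., 2021). Balancing covering numbers against small-ball probabilities is the classical way to show that a Gaussian field misses a point (see Xiao, 1999). Applying the comparison theorem of Gordon (1988) to random linear inequalities follows Stojnic (2013).

## 3 Mathematical Background: Notation and Basic Results

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_1$ for the sum of the absolute values of the entries. The closed Euclidean ball is $B(z,\eta)$.

Fix a depth $L\ge1$, a number of classes $k\ge2$, and numbers $\beta\in(0,1/2)$ and $\rho\in(0,1]$. Images are points of $[0,1]^d$. A pixel is *grey* if it lies in $[\beta,1-\beta]$. We fix a deterministic image whose set $I$ of grey pixels satisfies $|I|\ge\rho d$.

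We divide all inputs by the norm of this image. It becomes a unit vector $x$, and the set of images becomes a cube $\mathcal X\subset B(0,1/(\beta\sqrt\rho))$. For $i\in I$, the coordinate $x_i$ is at distance at least $\beta/\sqrt d$ from both ends of its range.

The network has $L$ hidden layers of width $n$ and no biases. The hidden weight matrices $W_1,\dots,W_L$ have $N(0,2/n)$ entries, the output matrix $V\in\mathbb R^{k\times n}$ has $N(0,1)$ entries, and all entries are independent. Other layer variances would multiply all logits and matrices by one common factor. Starting from $a_0(y)=y$ and $G_0(y)=\mathrm{Id}$, put

$$p_l(y)=W_la_{l-1}(y),\quad a_l(y)=p_l(y)_+,\quad D_l(y)=\operatorname{diag}\mathbf 1\{p_l(y)>0\},\quad G_l(y)=D_l(y)W_lG_{l-1}(y).$$

The tuple $(D_l(y))_l$ is the *pattern* of $y$. A neuron *switches* between two inputs if its entries in their patterns differ. The logits and the induced matrix are

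$$\Psi(y)=J(y)y,\qquad \mathrm M(y)=J(y)\operatorname{diag}(y),\qquad\text{where }J(y)=VG_L(y).$$

This is the matrix $\mathrm M(W,f)(y)$ of Leblanc et al., with the quotient $0/0$ read as $0$.

The matrix $J(y)$ depends only on the direction of $y$. We measure the angle to $x$ by $\theta(y)=\big\|y/\|y\|-x\big\|$. Along any segment the pattern is piecewise constant, so increments of $\Psi$ and $a_l$ are integrals of $J$ and $G_l$. By Cauchy–Schwarz,

$$|\mathrm M(y)-\mathrm M(z)|_1\le\sqrt k\,\big(\|J(y)-J(z)\|_F\|y\|+\|J(z)\|_F\|y-z\|\big).\tag{1}$$

Let $\star$ be the class predicted at $x$. An image $y\in\mathcal X$ is *adversarial* if $\Psi_b(y)>\Psi_\star(y)$ for some class $b$. It need not be close to $x$. The *logit gap* and the *matrix margin* are

$$\gamma=\min_{b\ne\star}\big(\Psi_\star(x)-\Psi_b(x)\big),\qquad \mu=\inf_{y\text{ adversarial}}|\mathrm M(y)-\mathrm M(x)|_1.$$

**Theorem 3.1** (Leblanc et al., 2024, Theorem 4.5). *For all $y$, we have $|\mathrm M(y)-\mathrm M(x)|_1\ge|\Psi(y)-\Psi(x)|_1$. In particular, $\mu\ge\gamma$.*

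Limits are taken as $d\to\infty$ with $n=n(d)\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may change from line to line. They depend only on $L,k,\beta,\rho$ and on the fixed parameters of a statement.

By Lemma A.1, $\|a_L(x)\|\to1$ in probability. Hence $\gamma$ converges in law to $\Gamma_k$, the difference between the two largest of $k$ independent standard normal variables. The bound of Theorem 3.1 is thus of order one.

## 4 Theoretical Results

We state the results here and defer the longer proofs to the Appendix. The first theorem shows that the attacker cannot make the switched neurons cancel.

**Theorem 4.1** (Square-root law). *Suppose $k\rho>2$. There is a constant $K$ such that, for $n\ge Kd$ and $\theta_0=\max(Kd/n,1/d)$, the following hold with probability at least $1-Ce^{-cd}$.*

1. *Every nonzero $y\in\mathcal X$ with $\theta(y)\ge\theta_0$ satisfies*
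$$|\mathrm M(y)-\mathrm M(x)|_1\ge c\sqrt{\theta(y)\,d}.$$
2. *Every nonzero $y\in\mathbb R^d$ satisfies $\|J(y)\|_F\le C\sqrt d$ and $\|J(y)-J(x)\|_F\le C\sqrt{\max(\theta(y),\theta_0)\,d}$.*
3. *We have $c\sqrt d\le|\mathrm M(x)|_1\le C\sqrt d$, and $\sum_{i\in I}|J_{bi}(x)-J_{b'i}(x)|\ge cd$ for all $b\neq b'$.*

By (1), the first bound is sharp for every unit vector to which it applies. For these vectors,

$$|\mathrm M(y)-\mathrm M(x)|_1\asymp\sqrt{\theta(y)}\;|\mathrm M(x)|_1.$$

**Remark 4.1.** The hypothesis says that the grey pixels account for more than $2d$ entries of the matrix. The number $2$ is the reciprocal of the exponent in the square-root law. Reducing the displacement by a factor $s$ has probability about $s^{k\rho d}$, while the attacker has about $s^{-2d}$ inputs that are distinguishable at this precision.

The next theorem answers our question for wide networks. Its proof is short and shows where the exponent $1/4$ comes from.

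**Theorem 4.2.** *If $k\rho>2$ and $n/d^{3/2}\to\infty$, then w.h.p.*

$$c\sqrt\gamma\,d^{1/4}\le\mu\le C\sqrt\gamma\,d^{1/4}.$$

*Equivalently, $\mu\asymp\sqrt{\gamma\,|\mathrm M(x)|_1}$.*

*Proof.* Let $y$ be adversarial. By homogeneity and part 2 of Theorem 4.1,

$$\gamma\le|\Psi(y/\|y\|)-\Psi(x)|_1\le C\sqrt d\,\theta(y).$$

Since $\sqrt d\,\theta_0\to0$, w.h.p. all such $y$ satisfy $\theta(y)\ge c\gamma/\sqrt d\ge\theta_0$. Part 1 gives the lower bound.

For the upper bound, let $b$ be the runner-up class. Set $\delta_i=t\operatorname{sign}(J_{bi}(x)-J_{\star i}(x))$ for $i\in I$, and $\delta_i=0$ otherwise. Choose $t$ so that $(J_b(x)-J_\star(x))\delta=2\gamma$. By part 3, $t\le C\gamma/d$. Hence w.h.p. $x+\delta\in\mathcal X$ and $\|\delta\|\le C\gamma/\sqrt d$.

Put $\theta_1=\max(\theta_0,\gamma/\sqrt d)$. By part 2, moving from $x$ to $x+\delta$ increases $\Psi_b-\Psi_\star$ by at least $(2-C\sqrt{\theta_1})\gamma$, which w.h.p. exceeds $\gamma$. So $x+\delta$ is adversarial, and (1) gives

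$$\mu\le C\sqrt{\theta_1d}.\tag{2}$$

This bound used only $n/d\to\infty$. Under the present hypothesis, $\theta_1=\gamma/\sqrt d$ w.h.p. ∎

The condition on the width is needed. In narrower networks, Theorem 3.1 is asymptotically an equality.

**Theorem 4.3.** *For any $k\ge2$ and $\rho>0$, if $n/\sqrt d\to\infty$ and $n/d^{3/2}\to0$, then $\mu/\gamma\to1$ in probability.*

One might expect the margin to pass through intermediate powers of $d$ between these regimes. It does not.

**Theorem 4.4.** *Suppose that all pixels of $x$ are grey, that $k\ge3$, and that $Ln/d^{3/2}\to\zeta\in(0,\infty)$. Put*

$$\gamma_*=\frac{\pi}{\zeta}\sqrt{\frac23}.$$

*For each $\varepsilon>0$, w.h.p. both of the following implications hold.*

1. *If $\gamma<\gamma_*-\varepsilon$, then $\gamma\le\mu\le C\gamma$.*
2. *If $\gamma>\gamma_*+\varepsilon$, then $c\,d^{1/4}\le\mu\le C\sqrt\gamma\,d^{1/4}$.*

*Consequently, $\log\mu/\log d$ converges in law to $\frac14\mathbf 1\{\Gamma_k>\gamma_*\}$.*

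The position of the jump depends on the hidden architecture only through the total number $Ln$ of neurons.

## 5 Discussion

### 5.1 Matrices and Hidden Activations

In the setting of Theorem 4.2, the attack in the proof changes each hidden activation vector by a fraction $O(\gamma d^{-1/2})$ of its norm. Every attack changes the matrix by a fraction at least $c\sqrt\gamma\,d^{-1/4}$. In this sense the matrix is more sensitive to a change of class than the hidden activations are.

This is not a detection guarantee. The fraction $d^{-1/4}$ still tends to zero, whereas two fixed images at a constant angle have matrices at relative distance of order one. A detector also does not know the clean matrix. Our results are therefore compatible with the negative detection experiments of Armenta (2026).

### 5.2 Cases Not Covered

We have not determined the margin of wide networks when $k\rho\le2$, which includes binary classification. We do not claim that the condition $k\rho>2$ is necessary.

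Our proofs also use independent Gaussian weights. For $d=784$ we have $d^{3/2}=21{,}952$, and the networks of Leblanc et al. have between $2{,}500$ and $2{,}500{,}000$ hidden neurons. They lie on both sides of this scale, but they are trained, so our theorems do not apply to them.

## 6 Conclusion

The row sums force an adversarial example to move the induced matrix by the logit gap. For random ReLU networks with enough classes, this is the true cost only up to width of order $d^{3/2}$. Beyond that width the attacker must switch many neurons, their effects cannot be cancelled, and the cost rises by a factor of order $d^{1/4}$.

## Appendix: Proofs

### A.1 Gaussian tools

Below, $A$ is a $p\times p'$ standard Gaussian matrix, and $g,h$ are independent standard Gaussian vectors. For (G1)–(G3), see Vershynin (2018) and Adler & Taylor (2007).

**(G1)** A $\Lambda$-Lipschitz function of $g$ exceeds its mean by $\Lambda s$ with probability at most $e^{-s^2/2}$.

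**(G2)** With probability at least $1-2e^{-s^2/2}$, all unit vectors $v$ satisfy $\big|\|Av\|-\sqrt p\big|\le\sqrt{p'}+s$. In particular, for $n\ge d$, all $\|W_l\|\le5$ outside probability $Ce^{-cn}$.

**(G3)** Of two Gaussian processes with the same means, the one with larger increment variances has the larger expected supremum (Sudakov–Fernique). For unit vectors $u,u'$ we have

$$\|uw^T-u'w'^T\|_F^2=\|w-w'\|^2+\langle w,w'\rangle\|u-u'\|^2.$$

Hence, for compact $T\subset B(0,r)$ and continuous $\psi$,

$$\mathbb E\sup_{w\in T}\big(\|Aw\|-\psi(w)\big)\le r\sqrt p+\mathbb E\sup_{w\in T}\big(\langle g,w\rangle-\psi(w)\big).$$

**(G4)** Let $F$ be $\Lambda$-Lipschitz on $B(z,\eta)\subset\mathbb R^d$, with $F(z)=0$. Two applications of (G3), followed by (G1), give $\sup_y\|AF(y)\|\le\Lambda\eta(\sqrt p+\sqrt d+s)$ outside probability $e^{-s^2/2}$.

**(G5)** (Gordon's theorem, in the form of Thrampoulidis et al., 2015.) Let $u,w$ range over compact sets, and let $\psi(u,w)$ be continuous. Then

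$$\mathbb P\Big(\min_u\max_w[\langle w,Au\rangle+\psi]<s\Big)\le2\,\mathbb P\Big(\min_u\max_w\big[\|u\|\langle g,w\rangle+\|w\|\langle h,u\rangle+\psi\big]\le s\Big).$$

We call the second min–max the *auxiliary value*.

When treating layer $l$, we condition on the earlier layers and write $w_q$ for the rows of $\sqrt{n/2}\,W_l$. These are independent standard Gaussian vectors.

**Lemma A.1.** *Let $z$ be a fixed unit vector in a fixed subspace $U$. Let $\varepsilon\le1/2$ and $\dim U\le c\varepsilon^2n$. Outside probability $Ce^{-c\varepsilon^2n}$, all singular values of all $G_l(z)|_U$ lie in $[1-\varepsilon,1+\varepsilon]$. The constants do not depend on $\varepsilon$.*

*Proof.* Inductively, $a_{l-1}(z)\ne0$. For a unit vector $v\in G_{l-1}(z)U$,

$$\|D_l(z)W_lv\|^2=\frac2n\sum_q\mathbf 1\{\langle w_q,a_{l-1}(z)\rangle>0\}\langle w_q,v\rangle^2.$$

This has mean one, by the symmetry $w_q\mapsto-w_q$. Bernstein's inequality and a $1/4$-net show that it is within $\varepsilon/(2L)$ of one for all such $v$. Multiply these bounds over the layers. ∎

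### A.2 Uniform upper bounds

**Lemma A.2.** *Let $n\ge d$, let $z$ be a fixed unit vector, and let $d/n\le\eta\le2$. Put $\nu=n\eta$. Outside probability $Ce^{-c\nu}$, the ball $B(z,\eta)$ carries at most $e^{C\nu}$ patterns. Moreover, for each $y$ in this ball, at most $C\nu$ neurons switch between $z$ and $y$, and*

$$\|G_l(y)-G_l(z)\|\le C\sqrt\eta\qquad(l\le L).$$

*Proof.* We may assume $\|W_l\|\le5$ and $\|a_l(z)\|\ge1/2$ for all $l$. The claims are trivial when $\eta$ is bounded below, so assume $5^L\eta\le1/4$.

In layer $l$, let $e=a_{l-1}(z)/\|a_{l-1}(z)\|$, and write

$$w_q=t_qe+w_q',\qquad a_{l-1}(y)=\alpha(y)e+F(y),\qquad w_q',F(y)\perp e.$$

On the ball, $\alpha\ge1/4$ and $F$ is $C$-Lipschitz, with $F(z)=0$. The $t_q$ are independent of the $w'_q$. If $q$ belongs to the set $S(y)$ of switched neurons of this layer, then

$$|t_q|\le4|\langle w_q',F(y)\rangle|.\tag{3}$$

Let $T_j=\{q:|t_q|\le2^j\eta\}$ for $j\ge0$, and let $T_{-1}=\emptyset$. By Chernoff's bound and (G4), outside probability $C\sum_je^{-c2^j\nu}$ we have, for all $j$ and $y$,

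$$|T_j|\le4\cdot2^j\nu,\qquad \sum_{q\in T_j}\langle w_q',F(y)\rangle^2\le C\eta^22^j\nu.$$

Together with (3), this gives $|S(y)\cap(T_j\setminus T_{j-1})|\le C2^{-j}\nu$.

Give each $q\in T_j\setminus T_{j-1}$ the weight $\omega_q=j+1$. Every $S(y)$ then lies in the family $\mathcal F$ of sets of total weight at most $C\nu$. This family depends only on the $t_q$, and

$$|\mathcal F|\le e^{C\nu}\prod_q(1+e^{-\omega_q})\le\exp\Big(C\nu+4\nu\sum_j2^je^{-j-1}\Big)\le e^{C'\nu}.$$

Applied to every layer, this proves the first two claims.

Each set in $\mathcal F$ has at most $C\nu$ elements, and $G_{l-1}(z)$ has bounded norm and rank at most $d\le\nu$. By (G2) and a union bound, the matrix with rows $w_q'^TG_{l-1}(z)$, $q\in S$, has norm at most $C\sqrt\nu$ for all $S\in\mathcal F$. Also, (3) gives $\sum_{q\in S(y)}t_q^2\le Cn\eta^2\le C\nu$. Thus the last term of

$$G_l(y)-G_l(z)=D_l(y)W_l\big(G_{l-1}(y)-G_{l-1}(z)\big)+\big(D_l(y)-D_l(z)\big)W_lG_{l-1}(z)$$

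has norm at most $C\sqrt\eta$. Induction on $l$ finishes the proof. ∎

**Lemma A.3.** *There are constants $C_1,C$, independent of $j_0$, with the following property. Let $\theta\le2$, and let $X$ be a fixed set of unit vectors in $B(x,\theta)$. Let $\varepsilon=2^{-j_0}$, with $j_0\ge0$ an integer, and suppose $n\varepsilon\theta\ge C_1(j_0+1)d$. Fix a maximal subset $\mathcal N\subset X$ with mutual distances greater than $\varepsilon\theta$. Outside probability $Ce^{-d}$, each $u\in X$ has a point $z\in\mathcal N$ with*

$$\|u-z\|\le2\varepsilon\theta,\qquad\|J(u)-J(z)\|_F\le C\sqrt{(j_0+1)\varepsilon\theta d}.$$

*Proof.* Let $\eta_j=2^{-j}\theta$, and let $j_1$ be the largest $j$ with $n\eta_j\ge C_1(j+1)d$. For $j_0\le j\le j_1$, take maximal $\eta_j$-separated sets $\mathcal N_j\subset X$, with $\mathcal N_{j_0}=\mathcal N$. They satisfy $|\mathcal N_j|\le(3\cdot2^j)^d$. For large $C_1$, Lemma A.2 holds on all the balls $B(z,\eta_j)$ with $z\in\mathcal N_j$, outside probability $Ce^{-d}$. Condition on the hidden weights.

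Put $z_{j_1+1}=u$, and let $z_j$ be a nearest point of $\mathcal N_j$ to $z_{j+1}$. The link $H_j=G_L(z_{j+1})-G_L(z_j)$ has norm at most $C\sqrt{\eta_j}$.

As $u$ varies, $H_j$ takes at most $e^{C(j+1)d}$ values. For $j<j_1$, this follows by counting net points. For $j=j_1$, it follows from the pattern count, because $n\eta_{j_1}<2C_1(j_1+2)d$.

For a fixed $H$, (G1) gives $\|VH\|_F\le\|H\|(\sqrt{kd}+s)$ outside probability $e^{-s^2/2}$. A union bound therefore gives $\|VH_j\|_F\le C\sqrt{(j+1)\eta_jd}$ for all links at all levels, outside probability $Ce^{-d}$. Sum over $j$ and take $z=z_{j_0}$. ∎

### A.3 The square-root law

**Lemma A.4.** *Let $H$ be a fixed matrix with $n$ rows and at most $d$ columns. Suppose $\|Hv\|\ge\sigma\|v\|$ on a subspace $Y$ of dimension $p\geq1$. For any $k\ge1$ and $s>0$,*

$$\mathbb P\big(|VH|_1\le s\sigma p\big)\le8^{kd}(2s)^{kp}.$$

*Proof.* Let $D$ be the number of entries of $VH$, so that $kp\le D\le kd$. Put $R=s\sigma p$. Rounding coordinates toward zero to multiples of $R/D$ covers the $\ell_1$ ball of radius $R$ by at most $2^D\binom{2D}{D}\le8^D$ Euclidean balls of radius $R/\sqrt D$.

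Project each row of $VH$ onto $Y$. The result is a Gaussian vector of dimension $kp$ with density at most $(2\pi\sigma^2)^{-kp/2}$. By the volume formula for balls, each projected ball has probability at most $\big(\sqrt e\,R/(\sigma\sqrt{Dkp})\big)^{kp}\le(2s)^{kp}$. ∎

**Lemma A.5.** *Let $z$ be a fixed nonnegative unit vector with $\|z-x\|\ge\theta/2$, where $\theta\le2$ and $n\theta\ge Cd$. Outside probability $Ce^{-cn\theta}$, there is a subspace $Y\subset\mathbb R^I$ of dimension $|I|-2$ such that*

$$\big\|\big(rG_L(z)\operatorname{diag}z-G_L(x)\operatorname{diag}x\big)v\big\|\ge c\sqrt{\theta/d}\,\|v\|\qquad(v\in Y,\ r\in\mathbb R).$$

*Proof.* Let $\phi_l\in[0,\pi/2]$ be the angle between $a_l(x)$ and $a_l(z)$. Initially $\sin\phi_0\ge c\theta$. We claim that $\sin\phi_l\ge c\sin\phi_{l-1}$ outside probability $Ce^{-cn}$.

Write the unit vectors along $a_{l-1}(x)$ and $a_{l-1}(z)$ as $u$ and $\tilde u=u\cos\phi+u'\sin\phi$, where $\phi=\phi_{l-1}$ and $u'\perp u$. Among the rows with $\langle w_q,u\rangle\in[1,2]$, consider the group with $\langle w_q,u'\rangle\in[0,1/4]$ and the group with $\langle w_q,u'\rangle\in[1,2]$. Outside probability $Ce^{-cn}$, each group has at least $cn$ members.

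The ratio $\langle w_q,\tilde u\rangle/\langle w_q,u\rangle$ is nonnegative on both groups, and it differs between them by at least $\frac14\sin\phi$. Thus $(W_l\tilde u)_+$ is at distance at least $c\sin\phi$ from every multiple of $(W_lu)_+$. Its norm is at most $5$, which proves the claim.

Let $S$ be the set of neurons in layer $L$ that are active at $x$ and inactive at $z$. Each neuron belongs to $S$ independently with probability $\phi_{L-1}/(2\pi)$. Hence $|S|\ge cn\theta$ outside probability $e^{-cn\theta}$.

Put $H=G_{L-1}(x)\operatorname{diag}x$. By Lemma A.1, $\|Hv\|\ge c\|v\|/\sqrt d$ on $\mathbb R^I$. Choose $Y$ so that $HY$ is orthogonal to $a_{L-1}(x)$ and $a_{L-1}(z)$. The restriction of $W_L$ to $HY$ is then independent of $S$.

On the coordinates in $S$, the vector in the statement equals $-W_LHv$, whatever $r$ is. By (G2), this part has norm at least

$$\sqrt{2/n}\,\big(\tfrac12\sqrt{|S|}-\sqrt d\big)\|Hv\|\ge c\sqrt\theta\,\|Hv\|$$

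for all $v\in Y$, outside probability $Ce^{-cn\theta}$. ∎

**Proof of Theorem 4.1.** We may assume that $d$ is large. There are $O(\log d)$ dyadic values $\theta\in[\theta_0,2]$, so it suffices to treat each separately.

For part 2, apply Lemma A.3 to the whole spherical cap, with $j_0=0$ and $\mathcal N=\{x\}$. Combine this with $\|J(x)\|_F\le C\sqrt d$, which follows from (G1) and also gives the upper bound in part 3. The lower bounds in part 3 follow from Lemmas A.1 and A.4. Apply the latter to the columns $I$ of $G_L(x)$, with either one row of $V$ or the normalized difference of two rows.

For part 1, let $X$ consist of the nonnegative unit vectors $u$ with $\theta/2\le\|u-x\|\le\theta$. We will choose a constant $j_0$, and then take $K$ large in terms of $j_0$. Let $\varepsilon$ and $\mathcal N$ be as in Lemma A.3.

Suppose $y\in\mathcal X$ has direction in $X$. Take $z\in\mathcal N$ from that lemma, and round $\|y\|$ up to a multiple $r$ of $1/d$. By (1), part 2 and $\theta\ge1/d$,

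$$|\mathrm M(y)-\mathrm M(rz)|_1\le s\sqrt{\theta d},\qquad s=C_2\sqrt{(j_0+1)2^{-j_0}},\tag{4}$$

where $C_2$ does not depend on $j_0$.

For large $K$, Lemma A.5 holds at all $z\in\mathcal N$ outside probability $Ce^{-d}$. There are at most $Cd(3\cdot2^{j_0})^d$ pairs $(r,z)$. Condition on the hidden weights and apply Lemma A.4. For small $s$, the probability that some pair has $|\mathrm M(rz)-\mathrm M(x)|_1\le2s\sqrt{\theta d}$ is at most

$$Cd\,(3\cdot2^{j_0})^d\,8^{kd}\,(Cs)^{k(\rho d-2)},$$

with $C$ independent of $j_0$. Since $k\rho>2$, we have $2^{j_0}s^{k\rho}\to0$ as $j_0\to\infty$. We can therefore fix $j_0$ so that this probability is $O(e^{-d})$. Outside this event, (4) gives $|\mathrm M(y)-\mathrm M(x)|_1\ge s\sqrt{\theta d}$. ∎

### A.4 The microscopic scale

Fix a subspace $U\ni x$. Put $E=U\cap x^\perp$ and $m=\dim E$, and assume $m\to\infty$ and $m=o(n)$. Let

$$N=Ln,\qquad\kappa=\frac{3\pi m}{2N},\qquad\alpha_l=\|a_l(x)\|.$$

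By Lemma A.1, w.h.p. $\alpha_l=1+o(1)$ and there are isometries $O_l$ from $U$ onto $G_l(x)U$ with

$$O_lx=a_l(x)/\alpha_l,\qquad\|\alpha_l^{-1}G_l(x)|_U-O_l\|=o(1).$$

To obtain $O_l$, take the polar factor of $G_l(x)|_U$ and compose it with a small planar rotation. On the exceptional event, take any isometry into $\mathbb R^n$. In either case $O_l$ depends only on $W_1,\dots,W_l$.

The maps $\sqrt{n/2}\,W_lO_{l-1}$ for $1\le l\le L$, together with $Z=VO_L$, are therefore independent standard Gaussian maps on $U$. Moreover, w.h.p.,

$$\Psi(x)=\alpha_LZx,\qquad\|J(x)|_U-Z\|_F=o(\sqrt m).\tag{5}$$

Stack the first $L$ maps, and choose the sign of each row so that it is negative at $x$. For $v\in E$, the stacked map sends $x+\kappa v$ to $\kappa(Av-\tau)$. Here $A:E\to\mathbb R^N$ is standard Gaussian, the $\kappa\tau_q$ are independent absolute values of standard normal variables, and $A,\tau,Z$ are independent.

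Let $P(v)$ stack the true pre-activations $\sqrt{n/2}\,p_l(x+\kappa v)/(\kappa\alpha_{l-1})$, with the same signs. A neuron with $P(v)_q>0$ has switched. Define $P_0(v)$ in the same way, with $p_l(y)$ replaced by $W_lG_{l-1}(x)y$.

Let $\mathcal C$ be the convex cone of those $y$ for which every entry of every $W_lG_{l-1}(x)y$ has the same strict sign as at $x$. By induction on $l$, the pattern is constant on $\mathcal C$. The coordinatewise inequality $P_0(v)<0$ says exactly that $x+\kappa v\in\mathcal C$.

Take standard Gaussian vectors $g\in\mathbb R^N$ and $h\in E$, independent of everything else. Each $\tau_q$ has density $\kappa\sqrt{2/\pi}\,e^{-\kappa^2t^2/2}$ on $t>0$. Suppose $\psi\ge0$ and $\int_0^\infty\mathbb E(\psi+\psi^2)(g_1,t)\,dt<\infty$. Dominated convergence and a variance bound of order $1/m$ give

$$\frac1m\sum_q\psi(g_q,\tau_q)\longrightarrow3\sqrt{\pi/2}\int_0^\infty\mathbb E\,\psi(g_1,t)\,dt\quad\text{in }L^2.\tag{6}$$

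Since $\mathbb E(g_1)_+^3=\sqrt{2/\pi}$, it follows that, for fixed $r\ge0$ and $\sigma>0$,

$$\|(rg-\sigma\tau)_+\|^2/m\longrightarrow r^3/\sigma.\tag{7}$$

By monotonicity, the convergence in probability is uniform for $r$ in bounded intervals.

**Lemma A.6.** *Fix $r,\varepsilon>0$. Let $\mathcal K\subset E\cap B(0,r)$ be a compact convex set depending only on $Z$. Suppose that w.h.p. $\max_{v\in\mathcal K}\langle h,v\rangle\ge(r^{3/2}+\varepsilon)\sqrt m$. Then w.h.p. $x+\kappa\mathcal K$ meets $\mathcal C$.*

*Proof.* Choose $\sigma<1$ with $\sqrt{r^3/\sigma}<r^{3/2}+\varepsilon/2$. Let $\lambda$ range over the nonnegative unit vectors of $\mathbb R^N$. Conditionally on $\tau$ and $Z$, apply (G5) to

$$\Phi=\min_\lambda\max_{v\in\mathcal K}\langle\lambda,\sigma\tau-Av\rangle.$$

After changing the sign of $g$, the auxiliary value is at least $\max_{\mathcal K}\langle h,v\rangle-\|(rg-\sigma\tau)_+\|$. By (7), w.h.p. $\Phi\ge\varepsilon\sqrt m/3$.

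To pass to $P_0$, write $\alpha_{l-1}^{-1}G_{l-1}(x)v=O_{l-1}(v+v_l+\xi_lx)$ with $v_l\in E$. Uniformly on $\mathcal K$, we have $\|v_l\|+|\xi_l|=o(1)$. The block of $P_0(v)-(Av-\tau)$ in layer $l$ is the corresponding block of $Av_l-\kappa\xi_l\tau$.

By (G3) and (7), the nonnegative variable

$$\sup_{\lambda\ge0,\ \|\lambda\|\le1}\big(\|A^T\lambda\|-\langle\lambda,\tau\rangle\big)$$

has expectation $O(\sqrt m)$. Apply this to the restriction of $\lambda$ to each layer, and use Markov's inequality. W.h.p., uniformly in $\lambda$ and $v$,

$$\langle\lambda,P_0(v)\rangle\le\langle\lambda,Av-\tau\rangle+o(1)\langle\lambda,\tau\rangle+o(\sqrt m).$$

The bound on $\Phi$ now shows that every nonzero $\lambda\ge0$ admits a $v\in\mathcal K$ with $\langle\lambda,P_0(v)\rangle<0$. Since $P_0$ is affine, the minimax theorem on the simplex and $\mathcal K$ gives a single $v$ with $P_0(v)<0$. ∎

In the next two lemmas, $U=\mathbb R^d$ and $n\asymp d^{3/2}$. Put $s_*=2/(3\sqrt3)$, so that $s_*^2=\max_{r\ge0}(r^2-r^3)$. The maximum is attained at $r=2/3$.

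**Lemma A.7.** *Fix $R>s>s_*$, and let $u\in E$ be a unit vector depending only on $Z$. W.h.p., for every $v\in E$ with $\|v\|\le R$ and $\langle u,v\rangle\ge s$, at least $cd$ neurons switch between $x$ and $x+\kappa v$.*

*Proof.* Choose $\varepsilon>0$ with $r^{3/2}-\sqrt{r^2-s^2}\ge5\varepsilon$ for all $r\in[s,R]$. Let $\xi(r)$ be the vector $(rg-\tau)_+$, with its entries set to zero wherever $Rg_q>R_1$. For a large constant $R_1$, (6) and (7) give w.h.p.

$$\|\xi(r)\|\ge(r^{3/2}-2\varepsilon)\sqrt m\qquad(s\le r\le R).$$

The entries of $\xi(r)$ are at most $R_1$. Its support lies in $T=\{q:\tau_q\le R_1\}$, and w.h.p. $|T|\le Cm$.

Let $\Lambda$ be the set of $\lambda\ge0$ supported on $T$ with $\|\lambda\|\le1$ and $\|\lambda\|_\infty\le R_1/(\varepsilon\sqrt m)$. Apply (G5) to $\min_v\max_{\lambda\in\Lambda}\langle\lambda,Av-\tau\rangle$, with $v$ as in the statement. When $\|v\|=r$, the choice $\lambda=\xi(r)/\|\xi(r)\|$ makes the auxiliary expression at least

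$$\|\xi(r)\|-\sqrt{r^2-s^2}\,\|h\|-R|\langle h,u\rangle|,$$

which w.h.p. exceeds $2\varepsilon\sqrt m$ for all $r$. Thus w.h.p. every such $v$ admits a $\lambda\in\Lambda$ with $\langle\lambda,Av-\tau\rangle\ge2\varepsilon\sqrt m$.

We now pass to the true pre-activations. By Lemma A.2, the map $F_l(y)=a_l(y)/\alpha_l-O_ly$ is w.h.p. $o(1)$-Lipschitz on $B(x,R\kappa)$, and it vanishes at $x$. Up to sign, the entries of $P(v)-(Av-\tau)$ in layer $l$ are $\kappa^{-1}\langle w_q,F_{l-1}(x+\kappa v)\rangle$.

Split $w_q=t_qe+w_q'$ as in Lemma A.2. Membership in $T$ depends only on $t_q$, and $|t_q|\le\kappa R_1$ there. By (G4), w.h.p. the restriction of $P(v)-(Av-\tau)$ to $T$ has norm $o(\sqrt m)$, uniformly in $v$.

Hence $\langle\lambda,P(v)\rangle\ge\varepsilon\sqrt m$. Also $\|P(v)_T\|\le C\sqrt m$, by (G2). If $S$ is the set of positive entries of $P(v)$, then

$$\varepsilon\sqrt m\le\|\lambda\|_\infty\sqrt{|S|}\,\|P(v)_T\|\le C\sqrt{|S|}.$$

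Thus $|S|\ge cd$. ∎

**Lemma A.8.** *Fix $R\ge1$ and $c_0>0$. W.h.p., every $y\in B(x,Rd/n)$ at which at least $c_0d$ neurons have switched satisfies*

$$|rJ(y)-J(x)|_1\ge c\,d\sqrt{d/n}\qquad(0\le r\le R).$$

*Proof.* First let $r$ be a multiple of $1/d$, and put $\Delta_l=rG_l(y)-G_l(x)$. By Lemma A.2, w.h.p. these matrices take at most $e^{Cd}$ values, at most $Cd$ neurons switch, and

$$\|\Delta_L\|\le C\sigma,\qquad\text{where }\sigma=\sqrt{d/n}+|r-1|.$$

We have $\Delta_0=(r-1)\mathrm{Id}$ and

$$\Delta_l=D_l(y)W_l\Delta_{l-1}+\big(D_l(y)-D_l(x)\big)W_lG_{l-1}(x).$$

By Lemma A.1 and a union bound, w.h.p. every row of $W_lG_{l-1}(x)$ has squared norm at least $cd/n$. If $S_l$ is the switched set in layer $l$, this gives

$$\|\Delta_l\|_F\ge c\sqrt{|S_l|d/n}-5\|\Delta_{l-1}\|_F.\tag{8}$$

Next fix one value of $\Delta_{l-1}$. By the Paley–Zygmund inequality and symmetry, each neuron $q$ has probability at least $1/24$ of being active at $x$ and satisfying $\|\Delta_{l-1}^Tw_q\|^2\ge\frac12\|\Delta_{l-1}\|_F^2$. Outside probability $e^{-cn}$, there are at least $cn$ such neurons. Since $d=o(n)$, w.h.p. this holds for all values of $\Delta_{l-1}$, and most of these neurons do not switch. Therefore

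$$\|\Delta_l\|_F\ge c\|\Delta_{l-1}\|_F.\tag{9}$$

Inequalities (8) and (9) imply $\|\Delta_L\|_F\ge c\sqrt{|S_l|d/n}$ for every $l$. Inequality (9) also gives $\|\Delta_L\|_F\ge c|r-1|\sqrt d$. Some layer has $|S_l|\ge c_0d/L$, so $\|\Delta_L\|_F\ge c\sigma\sqrt d$.

Comparing this with the operator norm, we see that $\Delta_L$ has at least $cd$ singular values of size at least $c\sigma$. Lemma A.4 with a small constant $s$, and a union bound over the $e^{Cd}$ values, prove the claim on the grid. Finally, $|J(y)|_1\le Cd$ w.h.p. by Lemma A.3, so rounding $r$ costs only $O(1)$. ∎

### A.5 Narrow and critical widths

**Proof of Theorem 4.3.** Choose $m$ with $\max(n^{2/3},\sqrt d)\ll m\ll\min(n,d)$. Take a set $I'\subset I$ of $m$ pixels, and let $U=\mathbb Rx+\mathbb R^{I'}$. Let $b$ be the runner-up class and fix $\varepsilon\in(0,1/2)$. By (5), we may regard $\star$ and $b$ as functions of $Z$.

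Write $e_i$ for coordinate vectors. The vectors $Ze_i$, $i\in I'$, are independent and standard Gaussian. Apply the law of large numbers to each of the finitely many possible pairs $(\star,b)$. For some $c_0=c_0(\varepsilon)>0$, the set

$$I''=\{i\in I':|Ze_i-(e_b-e_\star)|_1\le\varepsilon\}$$

w.h.p. has at least $c_0m$ elements.

Let $Q=\{v\in\mathbb R^{I''}:s\le\sqrt m\,v_i\le2s\text{ for all }i\in I''\}$, and let $\mathcal K\subset B(0,2s)$ be its projection onto $E$. Write $h$ as the projection of a standard Gaussian vector $\tilde h\in U$. Then w.h.p.

$$\max_{\mathcal K}\langle h,v\rangle\ge\frac s{\sqrt m}\sum_{i\in I''}\big(\tilde h_i+(\tilde h_i)_+\big)-2s|\langle\tilde h,x\rangle|\ge\frac{c_0s}3\sqrt m.$$

Fix $s$ so small that $(2s)^{3/2}<c_0s/3$. Lemma A.6 gives $v\in Q$ with $(1-\kappa\langle v,x\rangle)x+\kappa v\in\mathcal C$. Since $0\le\kappa\langle v,x\rangle<1$ and $\mathcal C$ is a convex cone containing $x$, we have $x+tv\in\mathcal C$ for $0\le t\le\kappa$.

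Choose $\delta=tv$ with $|\delta|_1=\gamma/(2-3\varepsilon)$. W.h.p.,

$$t\le C\gamma/\sqrt m=o(\kappa),\qquad\|\delta\|_\infty\le C|\delta|_1/m=o(d^{-1/2}).$$

Hence $y=x+\delta$ lies in $\mathcal C\cap\mathcal X$, and $J(y)=J(x)$. By (5) and Cauchy–Schwarz,

$$\sum_i\delta_i\,|J(x)e_i-(e_b-e_\star)|_1\le2\varepsilon|\delta|_1.$$

Thus $\Psi_b-\Psi_\star$ increases by at least $(2-2\varepsilon)|\delta|_1>\gamma$, so $y$ is adversarial. Moreover,

$$|\mathrm M(y)-\mathrm M(x)|_1=\sum_i\delta_i|J(x)e_i|_1\le\frac{2+2\varepsilon}{2-3\varepsilon}\,\gamma.$$

Since $\varepsilon$ is arbitrary, Theorem 3.1 completes the proof. ∎

**Proof of Theorem 4.4.** Take $U=\mathbb R^d$. For $b\ne\star$, let $u_b$ be the unit vector along the projection of the row $Z_b-Z_\star$ onto $E$. The ordering of the classes depends only on $Zx$, which is independent of $Z|_E$. So this projection is Gaussian, and w.h.p. has norm $(1+o(1))\sqrt{2d}$.

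We have $\kappa\sqrt{2d}\to\gamma_*/s_*$. By (5) and part 2 of Theorem 4.1, w.h.p., uniformly for $v\in E$ of bounded norm,

$$(\Psi_b-\Psi_\star)(x+\kappa v)=(\Psi_b-\Psi_\star)(x)+\frac{\gamma_*}{s_*}\langle u_b,v\rangle+o(1).\tag{10}$$

*Part 1.* Let $b$ be the runner-up class. Choose $s\in(s_*/2,s_*)$ with $\gamma_*s/s_*>\gamma_*-\varepsilon$, and set

$$\mathcal K=\{v\in E:\ \|v\|\le2/3,\ \langle u_b,v\rangle=s,\ \|v\|_\infty\le d^{-1/4}\}.$$

Let $h'$ be the component of $h$ orthogonal to $u_b$. The coordinates of $u_b$ and of $h'/\|h'\|$ are w.h.p. $O(\sqrt{(\log d)/d})$. So $\mathcal K$ contains $su_b+\sqrt{4/9-s^2}\,h'/\|h'\|$, whose inner product with $h$ is $(\sqrt{4/9-s^2}+o(1))\sqrt m$.

Since $4/9-s^2>(2/3)^3$, Lemma A.6 gives $v\in\mathcal K$ with $x+\kappa v\in\mathcal C$. This point lies in $\mathcal X$, because $\kappa d^{-1/4}=o(d^{-1/2})$. By (10), it is adversarial when $\gamma<\gamma_*-\varepsilon$.

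Both $\Psi$ and $\mathrm M$ are linear on the segment from $x$ to $x+\kappa v$. Over the whole segment, $\Psi_b-\Psi_\star$ increases by at least $c$, and $\mathrm M$ moves by at most $C$. Stopping just after the class changes gives $\mu\le C\gamma$.

*Part 2.* Here $\theta_0\asymp\kappa\asymp d^{-1/2}$, so the upper bound follows from (2). Let $y$ be adversarial. If $\theta(y)\ge\theta_0$, the lower bound follows from Theorem 4.1.

Otherwise $y=r(x+\kappa v)$, with $v\in E$ and with $r>0$ and $\|v\|$ bounded by constants. Since $\gamma>\gamma_*+\varepsilon$, equation (10) forces $\langle u_b,v\rangle\ge s$ for some $b$, where $s>s_*$ is fixed. By Lemma A.7, at least $cd$ neurons switch. Apply Lemma A.8 to $x+\kappa v$, and use $x_i\ge\beta/\sqrt d$ for all $i$:

$$|\mathrm M(y)-\mathrm M(x)|_1\ \ge\ \frac\beta{\sqrt d}\,|rJ(y)-J(x)|_1-r\kappa\,|J(y)\operatorname{diag}v|_1\ \ge\ \frac{cd}{\sqrt n}-C\ \ge\ c'd^{1/4}.$$

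The limit law follows because $\gamma$ converges in law to $\Gamma_k$, which is positive and has no atoms. ∎
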